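# Presburger Arithmetic is Fixed-Parameter Tractable in Width, Depth, Negations, and Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koutecký and Talmon showed that convex minimization over the satisfying assignments of a Presburger formula is fixed-parameter tractable when the formula is short and has small coefficients. We remove the length from the parameter. A formula of any length can be compressed, in fixed-parameter time, into a quantifier-free formula of bounded length. The parameters are its width (the number of linear forms through which a subformula depends on its free variables), its nesting depth, its number of negations, and its largest modulus or coefficient of a quantified variable. Convex minimization is then fixed-parameter tractable in these four quantities and the number of free variables.

In particular, deciding a sentence with variables over $\mathbb Z$ or $\mathbb N$ is fixed-parameter tractable in the number of atoms and the largest coefficient or modulus, for any number of variables and quantifier alternations. If the variables range over intervals instead, the problem is PSPACE-complete for constant values of these two parameters. Dropping any one of our four parameters leads to NP-hardness. By a separate argument, we prove the conjecture of Koutecký and Talmon that their basic campaigning game, with the same budgets in every round, is fixed-parameter tractable in the number of candidates for any number of rounds.

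## 1 Introduction

In computational social choice, algorithms for elections with few candidates are often obtained from integer programs with few variables. When several agents respond to one another, the natural formulation has alternating quantifiers, and integer programming gives way to Presburger arithmetic (PA). Koutecký and Talmon [16] used this observation to study campaigns with competing bribers. Their main theorem says that minimizing a convex function over the satisfying assignments of a PA formula is fixed-parameter tractable (FPT) parameterized by the length of the formula and its largest coefficient. The constants on the right-hand sides may be large. As usual, FPT parameterized by $k$ means solvable in time $F(k)\cdot n^{O(1)}$ on inputs of size $n$, for a computable function $F$.

Bounding the length bounds the numbers of atoms, of variables, and of quantifier alternations all at once. For integer programs with small coefficients much less is needed: it suffices to have few variables, or few constraints, or many small blocks that interact in a limited way [5]. We show that this flexibility survives when negations and alternating quantifiers are added.

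Our approach is to evaluate the formula from the leaves upward, keeping a short description of the set defined by each subformula. The difficulty is to show that short descriptions exist after an unbounded number of conjunctions or quantifications.

**Our Contributions.**

**(1)** We show that convex minimization over a PA formula is FPT parameterized by the number of free variables together with the width, the depth, the number of negations, and the largest modulus or coefficient of a quantified variable (Theorem 1). This contains the theorem of [16]. It also gives two direct strengthenings of it (Corollary 3). The length can be replaced by the number of atoms, leaving the quantifiers unrestricted. It can also be replaced by the quantifier rank and the number of disjunctions, leaving the number of atoms unrestricted.

**(2)** We show that, unless P = NP, none of the four formula parameters can be dropped (Theorem 9). Neither can the one restriction that we place on quantifier prefixes (Theorem 10).

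**(3)** We prove the conjecture of [16] on campaigns with identical budgets and an unbounded number of rounds (Theorem 11). We also apply our main result to campaigns with few rounds over many regions, each of which is visited once (Corollary 12).

### 1.1 Related Work

The theorem of [16] rests on Cooper's quantifier elimination [2]. Haase et al. [10] later showed how to eliminate a block of quantifiers in time singly exponential in the size of the formula. Nguyen and Pak [19] proved that short sentences with large coefficients are NP-hard. The idea of counting negations while leaving conjunctions free comes from Haase, Mansutti, and Pouly [11], who obtain polynomial-time algorithms for PA without order.

For formulas with few atoms, the closest result is due to Bach et al. [1]. They decide statements $\forall b\in Q\cap\mathbb Z^m\ \exists x\in\mathbb Z^n: Wx\le b$, with $Q$ convex, in time $(m\|W\|_\infty)^{O(m^2)}$. Our dependence on the parameters is far worse, but we allow any Boolean combination of atoms and any number of alternations.

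Our structural results build on ideas from block-structured integer programming [5]. The notion of $g$-convexity below abstracts the decomposition property of Graver bases [8]. Lemma 5(b) is essentially Klein's lemma on common partial sums [14], and we include a proof for completeness. Cslovjecsek et al. [3] showed that an integer cone agrees with a polyhedron on each residue class of a suitable modulus, and remarked that this is a form of quantifier elimination. In Lemma 6 we use their idea of classifying points by residues and by proximity to facets, and apply it to all $g$-convex sets.

That line of work continued in [6, 18] and led to FPT algorithms for 4-block integer programs [13, 15]. These algorithms concern existential, conjunctive systems, and they are incomparable with our result, because the natural formula for a 4-block program has unbounded width.

## 2 Fixed-Parameter Tractability Beyond Short Formulas

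We write $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. The set $\mathbb N$ contains $0$, and $\|\cdot\|$ is the maximum norm. An *atom* is an inequality $a\cdot x\le b$ or a congruence $a\cdot x\equiv b \pmod p$, with integer data and $p\ge1$. A *literal* is an atom or a negated atom. An *ordinary formula* is built from atoms using $\wedge,\vee,\neg,\Rightarrow$ and quantifiers that bind one variable ranging over $\mathbb Z$ or $\mathbb N$.

Following [16], $\mathsf L(\varphi)$ is the number of atoms, connectives, and quantifiers of $\varphi$, and $\alpha(\varphi)$ is the largest absolute value of a coefficient or modulus. We let $\beta(\varphi)$ be one plus the largest absolute value of a constant $b$. The binary encoding length of $\varphi$ is $|\varphi|$.

We use a syntax in which a long conjunction or a long quantifier prefix is a single operation.

**Definition 1 (Formulas).** Formulas are built by the following rules.

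- **(F1)** A literal is a formula.
- **(F2)** A conjunction $\psi_1\wedge\dots\wedge\psi_n$ of formulas is a formula.
- **(F3)** The negation $\neg\psi$ of a formula is a formula.
- **(F4)** If $\chi$ is a formula, then so is $Q_1x_1\in R_1\ \cdots\ Q_nx_n\in R_n:\chi$, where each $Q_i$ is $\exists$ or $\forall$. Each quantifier is plain or guarded.
  - A *plain* quantifier binds one variable, and $R_i$ is $\mathbb Z$ or $\mathbb N$.
  - A *guarded* quantifier binds a tuple $x_i$. Its *guard* $R_i$ is a formula whose free variables all belong to $x_i$, and $x_i$ ranges over the satisfying assignments of $R_i$.

  The guarded quantifiers of one prefix must be all existential or all universal. The plain ones may alternate arbitrarily.

A formula is given together with its derivation tree. The children of an (F4) node are $\chi$ and the guards. After renaming, we assume that no variable is quantified twice, or is both free and quantified.

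**Definition 2 (Parameters).** For a node $\psi$, take the left-hand sides of all atoms in $\psi$ and delete the terms whose variables are quantified inside $\psi$. Let $r(\psi)$ be the number of distinct linear forms that result, and let $A_\psi$ be the matrix with these forms as rows. The parameter $\kappa(\varphi)$ is the maximum of:

- the *width*, which is the largest $r(\psi)$ over the nodes $\psi$ of $\varphi$;
- the *depth*, which is the height of the derivation tree;
- the *number of negations*, which counts (F3) nodes, so that negated atoms are free;
- $\alpha_{\mathrm q}(\varphi)$, the largest absolute value of a modulus or of a coefficient of a quantified variable.

For example, feasibility of an $n$-fold integer program reads $\exists x_1\in R_1\cdots\exists x_n\in R_n:\sum_iC_ix_i=b$, where $R_i$ lists the constraints of block $i$. Feasibility of a two-stage stochastic program reads $\exists x_0:\bigwedge_i\exists x_i: C_ix_0+D_ix_i\le b_i$. In both cases $\kappa$ is bounded in terms of the block dimensions and the coefficients, independently of $n$.

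We consider the problem introduced in [16].

> **Presburger arithmetic minimization**
>
> **Input:** A formula $\varphi(y)$ with $d$ free variables and a function $f:\mathbb R^d\to\mathbb R$.
>
> **Find:** A minimizer of $f$ over $\{y\in\mathbb Z^d:\varphi(y)\}$.

**Theorem 1.** *Presburger arithmetic minimization is fixed-parameter tractable*

*(a) parameterized by $\kappa(\varphi)+d$, for any convex function $f$;*

*(b) parameterized by $\kappa(\varphi)+\alpha(\varphi)$, with $d$ unrestricted, if $f$ is separable convex and the minimum is sought in a given box.*

Part (a) calls the same subroutine as [16], namely convex integer minimization in small dimension [4, 9]. It inherits the conventions of that subroutine: oracle access to $f$, and a bound in binary on the norm of the minimizer. The running time in [16] also depends on $d$. For general convex $f$ this is unavoidable unless P = NP, since the closest vector problem is a special case. In part (b), as in [5], $f$ is integer-valued on integer points and the bit length of its values on the box counts as part of the input.

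Theorem 1 follows from a compression result.

**Theorem 2.** *There are a computable function $F$ and an algorithm that, given $\varphi(y)$ with $\kappa(\varphi)\le k$, computes in time $F(k)\cdot|\varphi|^{O(1)}$ a quantifier-free formula $\theta(z)$ with $\mathsf L(\theta),\alpha(\theta)\le F(k)$ such that*
$$\varphi(y)\iff\theta(A_\varphi y)\qquad\text{for all }y\in\mathbb Z^d.$$

Two special cases can be stated without Definitions 1 and 2.

**Corollary 3.** *For ordinary formulas and convex $f$, Presburger arithmetic minimization is fixed-parameter tractable under each of the following parameterizations:*

*(a) the number of occurrences of atoms, $\alpha_{\mathrm q}(\varphi)$, and $d$;*

*(b) the quantifier rank, the number of disjunctions in negation normal form, $\alpha(\varphi)$, and $d$.*

*Remark.* The proof has three ingredients. First, we identify a discrete convexity property that forces a set to have a short description. The property survives any number of intersections, or any number of Minkowski sums, with a loss that does not depend on that number. Second, we show that a short description can be found whenever one exists. Third, we show that all but a bounded number of the plain quantifiers in a prefix have no effect.

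### 2.1 Sets with Short Steps

The *size* of an ordinary formula is the sum of $\mathsf L$, $\alpha$, and its number of variables. It ignores the constants. A set is *$s$-short* if an ordinary formula of size at most $s$ defines it.

**Definition 3.** Let $g\ge1$. A set $S\subseteq\mathbb Z^r$ is *$g$-convex* if for all $x,y\in S$ there are integer vectors $v_1,\dots,v_n$ of norm at most $g$, with sum $y-x$, such that $x+\sum_{i\in I}v_i\in S$ for every $I\subseteq[n]$.

Fix $r$ and $g$. Let $G$ be the set of vectors in $\mathbb Z^r$ of norm at most $g$, and write $G\lambda=\sum_{v\in G}\lambda_vv$ for $\lambda\in\mathbb N^G$. Definition 3 asks for a vector $\lambda$ with $G\lambda=y-x$ and $x+G\mu\in S$ for all $\mu\in\mathbb N^G$ with $\mu\le\lambda$. We call such a $\lambda$ a *witness* for $(x,y)$.

The following objects are computable from $r$ and $g$.

- A finite set $\mathcal N\subseteq\mathbb Z^r$ of *normals*, closed under negation and containing the unit vectors, with the following property. Whenever $V\subseteq G$ and $h\notin\operatorname{cone}(V)$, some $a\in\mathcal N$ has $a\cdot h>0$ and $a\cdot v\le0$ for all $v\in V$. Such a set exists by the Minkowski–Weyl theorem.
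- A finite set $H\subseteq\mathbb Z^r\setminus\{0\}$ such that every $w\in\mathbb Z^r$ is a sum $h_1+\dots+h_q$ of elements of $H$ satisfying
$$\text{if }a\in\mathcal N\text{ and }a\cdot h_i>0\text{ for some }i,\text{ then }a\cdot h_j\ge0\text{ for all }j.\tag{1}$$
To obtain $H$, note that $w$ lies in the cone $\{x: a\cdot x\le0\text{ for all }a\in\mathcal N\text{ with }a\cdot w\le0\}$. There are finitely many such cones, and we take the union of their Hilbert bases. Let $\eta=\max_{h\in H}\|h\|$.
- The numbers $M=(r!\,g^r)!$, $\;c=M\,r\,r!\,g^r$, and $C=\max_{a\in\mathcal N}\sum_{v\in G}|a\cdot v|$.

By the choice of $C$, for all $a\in\mathcal N$, $\lambda\in\mathbb N^G$, and $t>0$,
$$a\cdot G\lambda\ge Ct\quad\Longrightarrow\quad\text{some }v\in G\text{ has }a\cdot v>0\text{ and }\lambda_v\ge t.\tag{2}$$

**Lemma 4.** *Let $h\in\mathbb Z^r$.*

*(a) Let $V\subseteq G$, and suppose that for every $a\in\mathcal N$ with $a\cdot h>0$ some $v\in V$ has $a\cdot v>0$. Then $Mh$ is a sum of at most $c\|h\|$ elements of $V$, with repetitions allowed.*

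*(b) Let $\lambda\in\mathbb N^G$, and suppose that $a\cdot G\lambda\ge Cc\|h\|$ for every $a\in\mathcal N$ with $a\cdot h>0$. Then $Mh=G\mu$ for some $\mu\in\mathbb N^G$ with $\mu\le\lambda$.*

*Proof.* We may assume $h\ne0$. In (a), the choice of $\mathcal N$ gives $h\in\operatorname{cone}(V)$. By Carathéodory's theorem, $h$ is a nonnegative combination of at most $r$ linearly independent elements of $V$. By Cramer's rule, each multiplier is a fraction with numerator at most $r!\,g^r\|h\|$ and denominator at most $r!\,g^r$. Multiplying by $M$ clears the denominators and proves (a).

For (b), let $V=\{v:\lambda_v\ge c\|h\|\}$. By (2), part (a) applies. The resulting sum uses each $v\in V$ at most $c\|h\|\le\lambda_v$ times. ∎

**Lemma 5.**

*(a) Lattices generated by vectors of norm at most $g$ are $g$-convex, and so are the sets $\mathbb Nv$ with $\|v\|\le g$. The class of $g$-convex sets is closed under integer translations, $S\mapsto-S$, coordinate projections, Cartesian products, and Minkowski sums.*

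*(b) There is a number $g^*\ge g$, computable from $r$ and $g$, such that the intersection of any family of $g$-convex subsets of $\mathbb Z^r$ is $g^*$-convex.*

*Proof.* For lattices and for $\mathbb Nv$, use the generators and their negatives as steps. For sums and products, concatenate the lists of steps of the components. For the remaining operations in (a), keep, negate, or project the steps.

For (b), let $T=\max\{M,Cc\eta\}$ and $g^*=|H|\,T\eta$. We claim the following. If $w\in\mathbb Z^r$ and $(\lambda^j)_j$ is a family in $\mathbb N^G$ with $G\lambda^j=w$ for all $j$, then $w=u_1+\dots+u_n$ with $\|u_i\|\le g^*$, and each $\lambda^j$ splits in $\mathbb N^G$ as $\mu^{j,1}+\dots+\mu^{j,n}$ with $G\mu^{j,i}=u_i$.

We use induction on $\|w\|_1$. If $\|w\|\le g^*$, take $n=1$. Otherwise a decomposition of $w$ as in (1) has more than $|H|T$ terms, so some $h$ occurs at least $T$ times. If $a\in\mathcal N$ and $a\cdot h>0$, then (1) gives $a\cdot w\ge T\ge Cc\|h\|$. By Lemma 4(b), for each $j$ there is $\mu^{j,1}\le\lambda^j$ with $G\mu^{j,1}=Mh$. Put $u_1=Mh$, which has norm at most $g^*$. Since $h$ occurs at least $M$ times, (1) applied to the unit vectors and their negatives gives $\|w-u_1\|_1<\|w\|_1$. The induction hypothesis for $w-u_1$ and $(\lambda^j-\mu^{j,1})_j$ proves the claim.

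Now let $x,y$ belong to every set $S_j$ of the family, and let $\lambda^j$ be a witness for $(x,y)$ in $S_j$. Apply the claim with $w=y-x$. For all $I\subseteq[n]$ and all $j$,
$$x+\sum_{i\in I}u_i=x+G\sum_{i\in I}\mu^{j,i}\in S_j.\qquad∎$$

The next lemma is the main structural step.

**Lemma 6.** *There is a number $s$, computable from $r$ and $g$, such that every $g$-convex set $S\subseteq\mathbb Z^r$ is $s$-short.*

*Proof.* We may assume $S\neq\emptyset$. For $a\in\mathcal N$ let $b_a=\sup_{x\in S}a\cdot x\in\mathbb Z\cup\{\infty\}$, and let $\sigma_a(z)=b_a-a\cdot z$ be the *slack* of $z$. Put $t=Cc(M\eta+g)$ and $K=Ct$.

**Claim.** *Let $x\in S$ and $h\in H$. If $\sigma_a(x)\ge K$ for every $a\in\mathcal N$ with $a\cdot h>0$, then $x+M^2h\in S$.*

To prove the claim, let $V=\{v\in G:x+tv\in S\}$. Consider $a\in\mathcal N$ with $a\cdot h>0$. Since $\sigma_a(x)\ge K$, some $y\in S$ has $a\cdot(y-x)\ge Ct$. Applying (2) to a witness $\lambda$ for $(x,y)$ gives a vector $v$ with $a\cdot v>0$ and $\lambda_v\ge t$, and hence $v\in V$. So Lemma 4(a) applies and yields
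$$Mh=v_1+\dots+v_q,\qquad v_i\in V,\quad q\le c\eta.$$

The directions $v_i$ may come from different witnesses, so we must show that they can be used together. Let $x_i=x+M(v_1+\dots+v_i)$. We prove by induction that $x_i\in S$, starting from $x_0=x$. Suppose that $x_{i-1}\in S$, and let $y=x+tv_i\in S$. For every $a\in\mathcal N$ with $a\cdot v_i>0$,
$$a\cdot(y-x_{i-1})=t\,(a\cdot v_i)-M\sum_{j<i}a\cdot v_j\ \ge\ t-Mc\eta C\ =\ Ccg\ \ge\ Cc\|v_i\|.$$
Apply Lemma 4(b) to the vector $v_i$ and a witness $\lambda$ for $(x_{i-1},y)$. It gives $Mv_i=G\mu$ with $\mu\le\lambda$, so $x_i=x_{i-1}+G\mu\in S$. Since $x_q=x+M^2h$, the claim follows.

Define the *type* of $z\in\mathbb Z^r$ to be its residue modulo $M^2$ together with the numbers $\min\{\sigma_a(z),K\}$ for $a\in\mathcal N$. We show that if $x\in S$ and $z$ has the same type as $x$, then $z\in S$.

Write $(z-x)/M^2=h_1+\dots+h_q$ as in (1), and let $z_i=x+M^2(h_1+\dots+h_i)$. Suppose that $a\in\mathcal N$ and $a\cdot h_i>0$. By (1), $a\cdot x\le a\cdot z_{i-1}<a\cdot z$. If $b_a$ is finite, then $x$ and $z$ have different slacks for $a$ but the same type, so both slacks are at least $K$. Thus $\sigma_a(z_{i-1})\ge K$, and this also holds if $b_a=\infty$. By the claim, $z_{i-1}\in S$ implies $z_i\in S$. Hence $z=z_q\in S$.

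So $S$ is a union of type classes. Points of $S$ have nonnegative slacks, so at most $M^{2r}(K+1)^{|\mathcal N|}$ classes occur. Each class is defined by $r$ congruences modulo $M^2$ and at most $2|\mathcal N|$ inequalities with coefficient vectors in $\mathcal N$. The numbers $b_a$ appear only in the constants. ∎

### 2.2 Keeping Formulas Short

The *shape* of an ordinary formula is obtained by replacing its constants by distinct new variables. Up to renaming, formulas of size at most $s$ have finitely many shapes.

We use quantifier elimination in the form established in [16]. There is a computable function $E$ such that an ordinary formula $\psi$ of size at most $s$ can be turned, in time $E(s)\cdot|\psi|^{O(1)}$, into an equivalent quantifier-free formula $\psi'$ of size at most $E(s)$ with $\beta(\psi')\le E(s)\beta(\psi)$. One can also see this by eliminating the quantifiers of the shape and then substituting the constants back.

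A quantifier-free formula can be *linearized* as follows. Put it in disjunctive normal form. Using a new variable $q$ each time, replace $a\cdot z\equiv b\pmod p$ by $a\cdot z-pq=b$, and replace its negation by $b+1\le a\cdot z-pq\le b+p-1$. The result is a list of systems of linear inequalities. Their number, dimensions, and coefficients are bounded in terms of the size of the formula.

**Lemma 7.** *There is a computable function $E'$ with the following property. Given $s$ and an ordinary formula $\psi(z)$ of size $s'$ that defines an $s$-short set, one can compute in time $E'(s,s')\cdot|\psi|^{O(1)}$ an equivalent formula $\psi'$ of size at most $s$ with $\beta(\psi')\le E'(s,s')\,\beta(\psi)$.*

*Proof.* For each shape $\theta(z,b)$ of a formula of size at most $s$, consider
$$\forall z:\ \theta(z,b)\Leftrightarrow\psi(z),$$
whose free variables are $b$. By assumption, at least one of these formulas is satisfiable. Eliminate their quantifiers and linearize. We obtain systems $Bv\le e$ whose variables $v$ include $b$. The number of systems, the dimensions and entries of $B$, and the ratio $\|e\|/\beta(\psi)$ are bounded in terms of $s$ and $s'$.

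If a system in $n$ variables has an integer solution, then it has one of norm at most $n+1$ times the largest absolute value of a minor of $(B\ e)$ [20, Theorem 17.1]. Each minor uses the column $e$ at most once, so this is at most a bounded multiple of $\beta(\psi)$. Add this bound to each system, find a solution with Lenstra's algorithm [17], and substitute the values of $b$ into $\theta$. ∎

### 2.3 Pruning a Quantifier Prefix

For $\Gamma,X\subseteq\mathbb Z^r$, define
$$\exists_\Gamma X=\{z: z+\gamma\in X\text{ for some }\gamma\in\Gamma\},\qquad \forall_\Gamma X=\{z: z+\gamma\in X\text{ for all }\gamma\in\Gamma\}.$$
Directly from the definitions, for $Q\in\{\exists,\forall\}$,
$$\exists_\Gamma X=X+(-\Gamma),\qquad\forall_\Gamma X=\bigcap_{\gamma\in\Gamma}(X-\gamma),\qquad Q_\Gamma Q_{\Gamma'}X=Q_{\Gamma+\Gamma'}X.\tag{3}$$

**Lemma 8.** *Let $v\in\mathbb Z^r$, let $\Gamma$ be $\mathbb Nv$ or $\mathbb Zv$, and let $Q\in\{\exists,\forall\}$. Suppose that $Y$ is obtained from $Q_\Gamma X$ by any finite sequence of operators of the forms $\exists_{\Gamma'}$ and $\forall_{\Gamma'}$. Then $Q_\Gamma Y=Y$.*

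*Proof.* Let $U=-\Gamma$ if $Q=\exists$, and $U=\Gamma$ if $Q=\forall$. Call a set $Y$ *stable* if $Y+U\subseteq Y$. The set $Q_\Gamma X$ is stable because $\Gamma+\Gamma\subseteq\Gamma$. Every operator $\exists_{\Gamma'}$ or $\forall_{\Gamma'}$ preserves stability, because for a stable set $Y$ and $u\in U$, the condition $z+\gamma\in Y$ implies $z+u+\gamma\in Y$. Finally, since $0\in\Gamma$, every stable set $Y$ satisfies $Q_\Gamma Y=Y$. ∎

### 2.4 The Algorithm

*Proof of Theorem 2.* Throughout, *bounded* means at most a computable function of $k$. For a lattice $\Lambda\subseteq\mathbb Z^r\times\mathbb Z^{r'}$ and a set $S\subseteq\mathbb Z^{r'}$, let $\Lambda[S]$ be the projection of $\Lambda\cap(\mathbb Z^r\times S)$ to the first factor.

**The sets.** To each node $\psi$ we attach a set $S_\psi\subseteq\mathbb Z^{r(\psi)}$ such that $\psi(y)$ holds if and only if $A_\psi y\in S_\psi$.

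- For a literal, $S_\psi\subseteq\mathbb Z$ is a half-line, a residue class, or the complement of a residue class.
- For $\psi=\psi_1\wedge\dots\wedge\psi_n$, every row of $A_{\psi_i}$ is a row of $A_\psi$. Thus $A_{\psi_i}y=\pi_i(A_\psi y)$ for a map $\pi_i$ that copies coordinates. Put $S_\psi=\bigcap_i\pi_i^{-1}(S_{\psi_i})$.
- For a negation, take the complement of the set of the child.
- For $\psi=Q_1x_1\in R_1\cdots Q_nx_n\in R_n:\chi$, the values of the forms of $\chi$ are $\pi(A_\psi y)+\sum_iB_ix_i$. Here $\pi$ copies coordinates, and the entries of $B_i$ have absolute value at most $k$. Let $\Gamma_i=\{B_ix:x\in R_i\}$ and put
$$S_\psi=\pi^{-1}\big((Q_1)_{\Gamma_1}\cdots(Q_n)_{\Gamma_n}S_\chi\big).\tag{4}$$

For a plain quantifier, $\Gamma_i$ is $\mathbb Nv$ or $\mathbb Zv$ with $\|v\|\le k$. For a guarded quantifier, $\Gamma_i=\Lambda[S_{R_i}]$, where $\Lambda$ consists of the pairs $(B_ix,A_{R_i}x)$ with $x$ integral. Similarly, $\pi^{-1}(S)=\Lambda[S]$, where $\Lambda$ is the graph of $\pi$.

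Each of these lattices lies in dimension at most $2k$ and is generated by vectors of norm at most $k$. After removing repetitions, it has at most $(2k+1)^{2k}$ generators. Hence a formula of bounded size for $S$ gives one for $\Lambda[S]$. Also, by Lemma 5, if $S$ is $g$-convex with $g$ bounded, then $\Lambda[S]$ is $g'$-convex with $g'$ bounded.

**Folding.** Suppose that we have formulas of bounded size for sets $X_1,\dots,X_n\subseteq\mathbb Z^r$, where $r\le k$. Suppose also that all but at most $k$ of these sets are known to be $g$-convex, with $g$ bounded. Then we can compute a formula for $\bigcap_iX_i$, or for $\sum_iX_i$, whose size is bounded independently of $n$.

Indeed, by Lemmas 5 and 6 there is a bounded $s$ such that *every* partial intersection, and every partial sum, of the $g$-convex sets is $s$-short. We process those sets one at a time. At each step we combine the current formula with the formula of the next set, and use Lemma 7 to return to size at most $s$. At the end we combine the result with the at most $k$ remaining formulas.

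**The induction.** Call a node *positive* if its subtree has no (F3) node. We show by induction on $j\le k$ that there are bounded numbers $g_j$ and $s_j$ such that, for every node $\psi$ of height at most $j$:

1. if $\psi$ is positive, then $S_\psi$ is $g_j$-convex;
2. we can compute a formula of size at most $s_j$ for $S_\psi$.

Note that at most $k$ children of any node fail to be positive.

*Literals.* Half-lines are $1$-convex, and residue classes modulo $p$ are $p$-convex. The complement of a residue class is $p$-convex too. To go from $x$ to $y$, use steps $\pm p$ and one step of absolute value less than $p$. Every point reached is then congruent to $x$ or to $y$. Statement 2 is immediate.

*Negations.* Statement 1 is vacuous. For statement 2, negate the formula of the child.

*Conjunctions.* For positive children $\psi_i$, the sets $\pi_i^{-1}(S_{\psi_i})$ are $g$-convex for a common bounded $g$. Lemma 5(b) gives statement 1, and folding gives statement 2.

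*Prefixes.* There are at most $4(2k+1)^k$ different operators that come from plain quantifiers. By Lemma 8, each occurrence of such an operator in (4), other than the innermost one, leaves its argument unchanged. Delete these occurrences.

The remaining plain operators cut the guarded ones into a bounded number of runs. The quantifiers in a run are all of the same kind $Q$. By (3), the run therefore acts as a single operator $Q_\Gamma$, where $\Gamma$ is the Minkowski sum of its sets $\Gamma_i$. The sets $\Gamma_i$ with positive guards are $g$-convex for a common bounded $g$, so folding gives a formula of bounded size for $\Gamma$. Now (4) applies a bounded number of operators, each with a description of bounded size, to $S_\chi$. This proves statement 2.

If $\psi$ is positive, then by Lemma 5(a) every set $\Gamma$ in this shortened expression is $g$-convex with $g$ bounded. Statement 1 follows from (3) and a bounded number of applications of Lemma 5.

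**Running time.** To obtain $\theta$, eliminate the quantifiers of the formula for $S_\varphi$. In total we make $O(|\varphi|)$ calls to Lemma 7, all on formulas of bounded size. Each call multiplies the largest constant by at most a bounded factor. The bit length of every constant therefore stays below a bounded multiple of $|\varphi|$, and the total time is $F(k)\cdot|\varphi|^{O(1)}$. ∎

*Proof of Theorem 1.* Compute $\theta(z)$ by Theorem 2, linearize it, and add the equations $z=A_\varphi y$ to each resulting system. It suffices to minimize $f(y)$ over each system and return the best solution. The new variables are determined by $y$, so bounds on $y$ give bounds on them.

For (a), each system has $d$ plus a bounded number of variables. Convex integer minimization is FPT in the dimension [4, 9]. Its running time is polynomial in the encoding length of the constraints, so large entries of $A_\varphi$ do no harm.

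For (b), add slack variables to bring each system to the form $Bv=e$, $l\le v\le u$. The number of rows and the entries of $B$ are bounded in terms of $\kappa(\varphi)+\alpha(\varphi)$. Separable convex minimization over such a system is FPT in the number of rows and the largest entry [5]. ∎

*Proof of Corollary 3.* Put the formula in negation normal form. Merge adjacent conjunctions, and merge consecutive quantifiers into one prefix. Then replace each $\psi_1\vee\psi_2$ by $\neg(\neg\psi_1\wedge\neg\psi_2)$.

If there are $a$ occurrences of atoms, the result has width at most $a$, depth at most $4a$, and at most $3a$ negations.

If the quantifier rank is $q$ and there are $s$ disjunctions, the result has depth at most $2q+4s+1$ and at most $3s$ negations. Every node has at most $q+d$ free variables, so the width is at most $(2\alpha(\varphi)+1)^{q+d}$.

In both cases Theorem 1(a) applies. ∎

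## 3 The Restrictions are Needed

We first consider the four components of $\kappa$.

**Theorem 9.** *If any one of the width, the depth, the number of negations, and $\alpha_{\mathrm q}$ is unrestricted, then deciding sentences is NP-hard even when the other three are bounded by a suitable constant.*

*Proof.* *Coefficients.* Deciding $\exists\forall\exists$ sentences with at most ten inequalities in five variables is NP-hard [19, Theorem 1.1]. The translation in the proof of Corollary 3 bounds the other three quantities by a constant.

*Width.* An instance $U_1,\dots,U_n$ of Exact Cover is expressed by
$$\exists x_1\in\mathbb N\cdots\exists x_n\in\mathbb N:\ \bigwedge_e\ \sum_{i:\,e\in U_i}x_i=1.$$
This sentence has depth $2$, no negations, and $\alpha_{\mathrm q}=1$.

*Negations.* An instance $a_1,\dots,a_n,T$ of Subset Sum is expressed by $\exists x_1\in R_1\cdots\exists x_n\in R_n:\sum_ix_i=T$, where the guard $R_i$ is
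$$0\le x_i\ \wedge\ x_i\le a_i\ \wedge\ \neg(1\le x_i\wedge x_i\le a_i-1).$$
This sentence has width $2$, depth $4$, and $\alpha_{\mathrm q}=1$.

*Depth.* Subset Sum is solved by the following nondeterministic program with three registers. Start with $s\leftarrow0$. For each $i$, choose $b\in[0,1]$ and set $t\leftarrow0$. Perform $t\leftarrow2t+\varepsilon b$ for each binary digit $\varepsilon$ of $a_i$, most significant first, and then set $s\leftarrow s+t$. Finally, test whether $s=T$.

Translate each instruction into a formula $\exists v:(\text{constraints on }v)\wedge(\text{rest of the program})$, where $v$ is a new copy of the register being written. There are no negations, $\alpha_{\mathrm q}\le2$, and every node has at most four free variables. Hence the width is at most $5^4$. ∎

Rule (F4) does not let guarded quantifiers alternate within one prefix, so each such alternation costs one unit of depth. The next theorem shows that this cost cannot be avoided, even when the guards are intervals. In particular, Corollary 3(a) does not extend from $\mathbb N$ to two-sided ranges unless P = PSPACE.

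**Theorem 10.** *Deciding sentences $Q_1x_1\in[0,u_1]\cdots Q_nx_n\in[0,u_n]:\chi$, with the $u_i$ in binary and $\chi$ quantifier-free, is PSPACE-complete. This holds even if $\chi$ has a fixed number of atoms, all of them inequalities with coefficients in $\{-1,0,1\}$.*

*Proof.* Membership in PSPACE is clear. For hardness we use subset-sum games, which are PSPACE-complete [7, Lemma 2]. In such a game, two players take turns choosing one number from each of a list of pairs, and the existential player wins if the sum equals a target. After subtracting the smaller number of each pair, the question is whether
$$Q_1x_1\in\{0,a_1\}\cdots Q_nx_n\in\{0,a_n\}:\ \sum_ix_i=T.$$

Replace the $i$-th quantifier by the *stage*
$$Q_ix_i\in[0,a_i]\ \ \bar Q_ip_i\in[0,a_i]\ \ \bar Q_iq_i\in[0,a_i],$$
where $\bar Q_i$ is the opposite quantifier. We say that player $Q_i$ *leads* this stage. For each player $P$, let
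$$\delta_P=\sum_{i:\,Q_i=P}(x_i-p_i,\ x_i-q_i)\in\mathbb Z^2.$$
The *score* of $P$ is $0$ if $\delta_P=(0,0)$. It is $-1$ if the first coordinate of $\delta_P$ is positive and the second is negative. It is $+1$ in all other cases.

Let $\chi$ say that either $\exists$ has a higher score than $\forall$, or both scores are $0$ and $\sum_ix_i=T$. This takes a fixed number of inequalities with coefficients in $\{-1,0,1\}$. A player with a strictly higher score wins.

Call play *normal* as long as $x_i\in\{0,a_i\}$ and $p_i=q_i=x_i$. If play is normal throughout, the outcome is that of the subset-sum game. We show that if $P$ is the first to depart from normal play, then the opponent $O$ can win.

Suppose that $P$ departs as the leader, by choosing $0<x_i<a_i$. Then $O$ answers $p_i=x_i-1$ and $q_i=x_i+1$, so that $\delta_P=(1,-1)$. In later stages led by $P$, the player $O$ chooses $p_j=q_j=x_j$, which keeps the score of $P$ at $-1$. When leading, $O$ chooses $x_j=a_j$. Both coordinates of $\delta_O$ then stay nonnegative, so the score of $O$ is at least $0$.

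Suppose instead that $P$ departs in a stage led by $O$. After this stage $\delta_O\neq(0,0)$. If $x_i=a_i$, both coordinates are nonnegative, and $O$ chooses $x_j=a_j$ from then on, so that they never decrease. If $x_i=0$, both are nonpositive, and $O$ chooses $x_j=0$ from then on, so that they never increase. In either case the final score of $O$ is $+1$. By choosing $p_j=q_j=x_j$ in the stages led by $P$, the player $O$ keeps the score of $P$ at $0$.

Hence the winner of the subset-sum game also wins the new game, by following a winning strategy and playing normally until the opponent departs. ∎

## 4 Campaigning with Many Rounds or Many Regions

We return to the setting of [16]. There are $m$ candidates and $\tau=m!$ preference orders. A *society* $s\in\mathbb N^\tau$ records the number of voters with each order. A *swap* exchanges two consecutive candidates in one vote.

Let $c_{ij}\le m^2$ be the number of swaps needed to turn order $i$ into order $j$. A society $s$ can be turned into $s'$ by at most $B$ swaps exactly when some *move* $x\in\mathbb N^{\tau\times\tau}$ has row sums $s$, column sums $s'$, and cost $c\cdot x\le B$. Our briber wins if a designated candidate is the unique Borda winner at the end.

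### 4.1 An Unbounded Number of Rounds

In the basic model there are $\ell$ rounds. In each round our briber makes at most $B$ swaps, and then the other briber makes at most $B'$ swaps. As observed in [16], any number of colluding opponents can be merged into one by adding their budgets. Koutecký and Talmon conjectured that, with the same budgets in every round, $\ell$ need not be a parameter.

**Theorem 11.** *In the basic model with the same budgets $B,B'$ in every round, deciding whether our briber has a winning strategy, and finding a winning first move, is FPT parameterized by $m$. This holds even if $\ell$, $B$, $B'$, and the society are given in binary.*

The available moves depend on the current society, so Lemma 8 does not apply. We prune the rounds in a different way, using identities for dilations and erosions that are standard in mathematical morphology [12].

*Proof.* For a set $X$ of societies, let $\exists_bX$ be the set of societies from which some society in $X$ can be reached by at most $b$ swaps. Let $\forall_bX$ be the set of societies from which only societies in $X$ can be reached in this way. Both operators are monotone. Since swaps have unit cost, $\exists_b\exists_{b'}=\exists_{b+b'}$ and $\forall_b\forall_{b'}=\forall_{b+b'}$.

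Since swaps are reversible, $\exists_b\forall_bX\subseteq X\subseteq\forall_b\exists_bX$. With monotonicity, this gives $\exists_b\forall_b\exists_b=\exists_b$ and $\forall_b\exists_b\forall_b=\forall_b$. Therefore, for $b\le\min\{b',b''\}$,
$$\forall_{b'}\exists_b\forall_{b''}=\forall_{b'-b+b''},\qquad\exists_{b'}\forall_b\exists_{b''}=\exists_{b'-b+b''}.\tag{5}$$

Let $W$ be the set of societies in which our candidate is the unique Borda winner. A first move is winning exactly when it leads into $Y=(\forall_{B'}\exists_B)^{\ell-1}\forall_{B'}W$. By (5) and induction on $\ell$,
$$Y=\begin{cases}\forall_{B'+(\ell-1)(B'-B)}\,W&\text{if }B\le B'\text{ or }\ell=1,\\[2pt] \forall_{B'}\,\exists_{B+(\ell-2)(B-B')}\,\forall_{B'}\,W&\text{otherwise.}\end{cases}$$
So the winning first moves are defined by a formula whose size is bounded in terms of $m$. The numbers $\ell,B,B'$ and the initial society enter only through its constants. Corollary 3(a), or already the theorem of [16], finishes the proof. ∎

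### 4.2 An Unbounded Number of Regions

Now suppose that the electorate is divided into regions, and that there are $2\ell$ turns, the odd ones belonging to our briber. Region $j$ has its own society $s^j$ and its own spending cap $B_j$, and it is visited in exactly one prescribed turn. In turn $t$ the active briber may make at most $B_j$ swaps in each visited region $j$, and at most $C_t$ swaps in total. The Borda winner is computed over all regions together.

Encoding the regions as voter types would make the length of the formula depend on their number. Theorem 2 removes this dependence from the parameter.

**Corollary 12.** *Deciding whether our briber has a winning strategy in this model is FPT parameterized by $m+\ell$, for any number of regions.*

*Proof.* Quantify the move $x^j$ of region $j$ with a guard saying that $x^j\ge0$, that its row sums are $s^j$, and that $c\cdot x^j\le B_j$. This guard is a conjunction of $O(\tau^2)$ atoms. The regions of one turn form one prefix.

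Let $e_t$ be the total cost of turn $t$. The quantifier-free part is
$$e_1\le C_1\wedge\big(e_2\le C_2\Rightarrow\big(e_3\le C_3\wedge\cdots(e_{2\ell}\le C_{2\ell}\Rightarrow\text{our candidate wins})\cdots\big)\big),$$
so the first briber to overspend loses. It has $2\ell+m-1$ atoms, and all coefficients have absolute value at most $m^2$. Hence $\kappa$ is bounded in terms of $m+\ell$, and Theorem 2 applies. ∎

## 5 Discussion and Outlook

We showed that the length of a Presburger formula can be replaced, as a parameter, by its width, depth, and number of negations, and that for convex minimization in few variables the coefficients of the free variables need not be small. We close with three questions that remain open.

**Dependence on the parameter.** The function $F$ in Theorem 2 is computable but very large, because our proof iterates a fast-growing function once for each level of the formula. It would be good to determine the right dependence, already for Corollary 3(a).

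**Varying budgets.** Koutecký and Talmon also conjectured that their game is NP-hard, for constantly many candidates and bribers, when the budgets vary between rounds. Theorem 10 proves hardness for a related game with varying bounds. However, it gives the players different actions and uses a winning condition other than Borda, so it does not settle that conjecture.

**Beyond bounded width.** The algorithms for 4-block programs [13, 15] handle some existential formulas of unbounded width. We do not know a natural class of formulas that contains both these programs and the formulas of Theorem 1, and for which minimization remains FPT.
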